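# Lot-sizing with remanufacturing under time invariant costs: Complexity as a function of the holding cost ratio

Claude

*Autonomous unpublished manuscript*

**Abstract** In lot-sizing with remanufacturing, the demands of $T$ periods are met by new items or by recovered returns, and each of the two processes has its own set-up. Assume time invariant costs, with fixed-plus-linear production costs and linear holding costs, and let $\alpha$ be the ratio of the return holding cost to the serviceable holding cost. The problem is known to be NP-hard in general and polynomial for $\alpha\ge1$. For the usual range $0<\alpha<1$, we give an exact algorithm with running time $T^{O(1+\log T/\log(1/(1-\alpha)))}$. Under the Exponential Time Hypothesis (ETH), the exponent is optimal up to an absolute constant factor for every fixed $\alpha$ in this range. For each such ratio the problem is therefore, under ETH, neither polynomial nor NP-hard. We also give a fully polynomial time approximation scheme (FPTAS) for $0\le\alpha<1$, and show that the case $\alpha\ge1$ becomes NP-hard if the remanufacturing cost is concave with one price break.

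**Keywords** Lot-sizing; Remanufacturing; Complexity; Quasi-polynomial algorithms; Approximation schemes

## 1 Introduction

A firm that takes back used products can meet demand in two ways. It can manufacture new items, or it can remanufacture returns, which then serve as well as new ones. Each process needs its own set-up, and both returns and serviceable items can be stored. The economic lot-sizing problem with remanufacturing option (ELSR) asks for the cheapest plan, given the demands and returns of a finite horizon. In the standard version, costs do not change over time. Since remanufacturing adds value, a return is cheaper to hold than a serviceable item, although holding it is not free. The ratio $\alpha$ of the two holding costs thus lies strictly between 0 and 1. The experiments in [14,12], for example, use the ratios 0.2, 0.5 and 0.8.

Without returns, the problem was solved by Wagner and Whitin [16]. With returns, it is polynomial for linear costs [5] and for a joint set-up with time invariant costs [14]. A version with time invariant concave costs is NP-hard [18]. For separate set-ups and time invariant costs, NP-hardness was proved in [15,11] by reductions in which returns are stored for free; see also [3]. Much subsequent work has concerned formulations [11] and heuristics [12,3,13]. Kilic and van den Heuvel [8] decompose optimal plans into polynomially solvable subproblems. There are exponentially many of these, and they obtain heuristics by evaluating only some.

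Our starting point is the work of Arulselvan, Akartunalı and van den Heuvel [2]. They rule out an FPTAS for time dependent costs unless P=NP, and solve the time invariant problem with $\alpha\ge1$ in $O(T^6)$ time. They leave open whether the time invariant problem has an FPTAS, and whether their tractable case extends to concave costs. To our knowledge, all earlier exact algorithms for $0<\alpha<1$ are exponential in $T$ or pseudo-polynomial.

Our main result is that, under ETH, the standard problem has time complexity $T^{\Theta(\log T)}$ for every fixed $\alpha\in(0,1)$. The reason for the upper bound is that an optimal plan can alternate between the two processes only logarithmically often while stock is being passed from one remanufacturing period to the next. The lower bound shows that a constant fraction of these alternations can each encode a choice among polynomially many numbers. Natural problems of such intermediate complexity are rare; a classical example is computing the VC dimension [10]. The table summarizes the picture for time invariant fixed-plus-linear costs, where $\gamma>0$ is any constant.

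| Holding cost ratio | Complexity | Source |
|---|---|---|
| $\alpha\ge1$ | polynomial | [2] |
| $1-T^{-\gamma}\le\alpha<1$ | polynomial | Corollary 2 |
| fixed $\alpha\in(0,1)$ | $T^{O(\log T)}$, tight under ETH | Theorems 1 and 3 |
| $T^{-\gamma}\le\alpha<1$, with $\alpha$ part of the input | NP-hard | Corollary 1 |
| $0\le\alpha<1$ | FPTAS | Theorem 5 |

Section 2 defines the problem. Section 3 proves the lower bounds, including NP-hardness for concave costs with $\alpha\ge1$. Section 4 gives the exact algorithm. It also shows that the problem is polynomial for integer demands and returns when $0<\alpha<1$ and all cost parameters are fixed. Section 5 gives the FPTAS.

## 2 Problem description

For each period $t\in[T]:=\{1,\dots,T\}$, where $T\ge2$, we are given a demand $D_t$ and returns $R_t$. Write $\mathcal D_{i,j}=\sum_{t=i}^jD_t$ and $\mathcal R_{i,j}=\sum_{t=i}^jR_t$. A plan manufactures $x_t$ and remanufactures $y_t$ items in period $t$, and ends the period with return inventory $p_t$ and serviceable inventory $q_t$. With $p_0=q_0=0$, the problem is

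$$\min\ \sum_{t=1}^T\big(f^m(x_t)+f^r(y_t)+h^rp_t+h^mq_t\big)\qquad\text{(ELSR)}$$

$$p_t=p_{t-1}+R_t-y_t,\qquad q_t=q_{t-1}+x_t+y_t-D_t,\qquad x_t,y_t,p_t,q_t\ge0\qquad(t\in[T]).$$

Except in Section 3.2, we have $f^i(0)=0$ and $f^i(z)=K^i+l^iz$ for $z>0$ and $i\in\{m,r\}$. All data are nonnegative rationals. Multiplying demands, returns and set-up costs by a common factor gives an equivalent instance, so demands and returns can be made integral. We assume $h^m>0$, scale costs so that $h^m=1$, and put

$$\alpha=h^r,\qquad\beta=1-\alpha,\qquad \Lambda(z)=\frac{\log z}{\log(1/\beta)}\quad\text{for }0<\alpha<1.$$

Running times are stated up to a factor polynomial in the input length.

ELSR is a flow problem. Its network has a node $\rho_t$ with supply $R_t$ and a node $\sigma_t$ with demand $D_t$ for each period, and a root $o$ that balances the total. We name arcs by their variables:

$$x_t:o\to\sigma_t,\qquad y_t:\rho_t\to\sigma_t,\qquad p_t:\rho_t\to\rho_{t+1},\qquad q_t:\sigma_t\to\sigma_{t+1},$$

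where $\rho_{T+1}=\sigma_{T+1}=o$. Some optimal plan is *extreme*, meaning that its positive arcs form a forest. An extreme plan is integral if demands and returns are [19,1].

## 3 Complexity

### 3.1 A lower bound for every fixed ratio between zero and one

ETH states that 3-SAT with $n$ variables cannot be solved in time $O(2^{sn})$, for some $s>0$. Combine it with the sparsification lemma [7] and the standard reduction from 3-SAT to Subset Sum. It then gives an absolute constant $s_0>0$ such that Subset Sum with $n$ numbers of $O(n)$ bits cannot be solved in time $O(2^{s_0n})$.

**Theorem 1** *Assume ETH. There is an absolute constant $c>0$ with the following property. For all fixed rationals $\alpha\in(0,1)$, $\kappa>0$ and $l^m,l^r\ge0$, ELSR with these parameters and with $K^r=\kappa K^m$ cannot be solved in time $T^{c\Lambda(T)}$.*

We reduce from a problem that we call List Sum. Its input consists of $k$ lists $(a_{i0},\dots,a_{i,N-1})$ of nonnegative integers, with $N\ge2$ and $a_{i0}=0$, and nonnegative integers $b$ and $J$. It asks for indices $j_1,\dots,j_k$ with $\sum_ia_{ij_i}=b$ and $\sum_ij_i=J$. Let $\bar\kappa=\max\{\kappa,1/\kappa\}$.

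**Lemma 1** *Given a List Sum instance and parameters as in Theorem 1, we can compute an integer $T_0=O(\bar\kappa k^4N^2\alpha^{-1}\beta^{-2k})$ with the following property. For every integer $T\ge T_0+l^r/\alpha$, we can construct an ELSR instance with these parameters and horizon $T$, and a number $\Gamma$, such that the optimal cost is at most $\Gamma$ if and only if the List Sum instance has a solution. The construction takes time polynomial in $T$ and the input length.*

*Proof.* **Construction.** Let

$$G=\lceil200\bar\kappa k^3N^2\alpha^{-1}\beta^{-k}\rceil,\qquad r_1=1,\qquad r_{i+1}=\lceil(r_i+3G)/\beta\rceil,\qquad T_0=r_k+3G.$$

By induction $r_i\le4Gi\beta^{1-i}$, so $T_0\le7Gk\beta^{-k}$. Choose set-up costs in the prescribed ratio with $\min\{K^m,K^r\}=2kNT_0$, and let $K^*=k(2K^m+K^r)$. Then

$$K^*+kNT_0\le7\bar\kappa k^2NT_0<\alpha G^2/2.\tag{1}$$

Put $\delta=1/\big(8T_0(1+b+\sum_{i,j}a_{ij})\big)$, $E=J+\delta b$ and $S_i=\alpha r_i+G$. For $0\le j<N$, define

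$$U_{ij}=j+\delta a_{ij},\qquad A_{ij}=S_i+2G-U_{ij},\qquad C_{ij}=2G-2j+\frac{j^2+(S_i+j)\delta a_{ij}}G.$$

Since $S_i+j\le T_0$, we have $(S_i+j)\delta a_{ij}\le1/8$. Hence the sequence $A_{i0},\dots,A_{i,N-1},C_{i0},\dots,C_{i,N-1}$ is strictly decreasing, with $A_{i,N-1}-C_{i0}\ge G/2$ and $C_{i,N-1}\ge G$.

Block $i$ uses the period $r_i$ and the periods $s_{ij}=r_i+G+j$ and $s'_{ij}=r_i+2G+j$ for $0\le j<N$.

- Period $r_i$ has demand $G^2$ and returns $G^2$. Period $r_1$ has $E$ additional returns.
- The other demands are chosen so that the demand of block $i$ from period $s_{ij}$ onwards is $A_{ij}$, and from period $s'_{ij}$ onwards is $C_{ij}$.

There are no further demands or returns. Note that period $s_{i,N-1}$ has demand at least $G/2$, and period $s'_{i,N-1}$ has demand at least $G$.

Expanding the definitions gives

$$(S_i+j)A_{ij}+GC_{ij}=S_i^2+2GS_i+2G^2,\tag{2}$$

and, for $j'\ne j$,

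$$GC_{ij}-(G+j'-j)C_{ij'}\ \ge\ (j'-j)\Big(j'-j-\frac{(j')^2}G\Big)-\frac14\ >\ 0.\tag{3}$$

**Cost of a plan.** Consider a plan with $q_T=0$. It remanufactures $\mathcal R_{1,T}-p_T$ items and manufactures the rest of the demand. Its unit production costs therefore total $\Gamma_0+(l^m-l^r)p_T$, where $\Gamma_0$ is independent of the plan. Its holding cost is a constant plus $\sum_t(T+1-t)(x_t+\beta y_t)$, and $\sum_t(x_t+\beta y_t)$ is a constant plus $\alpha p_T$. So, for a constant $\Gamma_1$,

$$\text{cost}=\Gamma_1+\text{set-up costs}+\lambda p_T-W,\qquad W=\sum_tt\,(x_t+\beta y_t),\tag{4}$$

where $\lambda=l^m-l^r+\alpha(T+1)>0$.

A *canonical* plan chooses two indices $j=j_i$ and $j'=j'_i$ in each block $i$. It remanufactures $G^2+U_{ij}$ in period $r_i$, manufactures $A_{ij}-C_{ij'}$ in period $s_{ij}$, and manufactures $C_{ij'}$ in period $s'_{ij'}$. Each lot exactly covers the demand until the next lot. The plan has $p_T=E-\sum_iU_{ij_i}$ and is feasible if and only if this is nonnegative. Block $i$ contributes

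$$\beta r_i(G^2+A_{i0})+(S_i+j)A_{ij}+(G+j'-j)C_{ij'}$$

to $W$. By (2), all canonical plans with $j_i=j_i'$ for every $i$ have the same value $W=W^*$. By (3), all other canonical plans have $W<W^*$. We set $\Gamma=\Gamma_1+K^*-W^*$.

If $j_1,\dots,j_k$ solves the List Sum instance, then the canonical plan with $j_i'=j_i$ has $p_T=0$ and costs $\Gamma$.

**The converse.** The canonical plan with all indices zero costs $\Gamma+\lambda E$. It pays $\alpha TE$ for holding returns. In each block it holds at most $A_{i0}\le T_0$ serviceable items, each for fewer than $N$ periods. Adding up its cost directly gives

$$\Gamma\le\Gamma_0+K^*+kNT_0.\tag{5}$$

Now take an optimal plan of cost at most $\Gamma$. It has $q_T=0$, since otherwise reducing its last lot would save cost. It produces only in periods of positive demand, since any other lot could be postponed by one period at a saving of at least $\beta$ per item. Its holding cost after period $T_0$ is therefore at least $\alpha(T-T_0)p_T\ge l^rp_T$. By (5) and (1),

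$$\text{set-up costs}+\text{holding costs up to }T_0\ \le\ K^*+kNT_0\ <\ \alpha G^2/2.\tag{6}$$

This forces three set-ups in each block $i$.

1. If $y_{r_i}=0$, then $p_{r_i}\ge G^2$.
2. If nothing is manufactured in any period $s_{ij}$, then no item enters the system in $(r_i,s_{i,N-1}]$. So $p_t+q_t\ge G/2$ in the $G$ periods starting with $r_i$.
3. If nothing is manufactured in any period $s'_{ij}$, then likewise $p_t+q_t\ge G$ in the $G$ periods starting with $s_{i,N-1}$.

Each case contradicts (6). The forced set-ups cost $K^*$, and any further set-up would add at least $2kNT_0$, again contradicting (6). The plan thus has exactly the set-ups of a canonical plan.

Let these set-ups be in periods $t_1<\dots<t_{3k}$. Let $w_\nu=t_\nu$ for a manufacturing set-up and $w_\nu=\beta t_\nu$ for a remanufacturing set-up. These weights are strictly increasing, because $\beta r_i<s_{ij}<s'_{ij'}<\beta r_{i+1}$. Summation by parts gives

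$$W=w_{3k}\mathcal D_{1,T}-\sum_{\nu<3k}(w_{\nu+1}-w_\nu)\big(\mathcal D_{1,t_{\nu+1}-1}+q_{t_{\nu+1}-1}\big).$$

The canonical plan with these set-ups is the one in which all inventories in this sum vanish. Hence $W\le W^*$, with equality only if our plan is canonical. By (4) its cost is $\Gamma+\lambda p_T+(W^*-W)$, so it is canonical and has $p_T=0$. This says that

$$\sum_ij_i+\delta\sum_ia_{ij_i}=J+\delta b.$$

Both terms containing $\delta$ lie in $[0,1)$. Comparing integer and fractional parts gives a solution of List Sum. $\square$

*Proof of Theorem 1.* Take a Subset Sum instance with $n$ numbers and target $b$. Let $g=\log_2(1/\beta)$ and $k'=\lceil\sqrt{n/g}\,\rceil$. We use the familiar device of splitting the numbers and tabulating partial sums [6]. After padding with zeros, form $k'$ groups of $\lceil n/k'\rceil$ numbers. List the $N=2^{\lceil n/k'\rceil}$ subset sums of each group, starting with the empty sum. Add $k'$ lists of zeros, and put $k=2k'$ and $J=k'(N-1)$. The zero lists can complete any choice of indices to the total $J$, so the two instances are equivalent.

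Apply Lemma 1 with the least admissible $T$. For large $n$,

$$\log_2T\le2\log_2N+2kg+O(\log n)\le7\sqrt{ng}.$$

Thus $T^{c\Lambda(T)}\le2^{49cn}$, while the construction and all polynomial factors take time $2^{O(\sqrt n)}$. The theorem follows with $c=s_0/50$. $\square$

**Corollary 1** *For every fixed $\gamma>0$, ELSR is NP-hard on instances with $T^{-\gamma}\le\alpha<1$, $K^m=K^r$ and $l^m=l^r=0$.*

*Proof.* Use groups of one number, so that $N=2$ and $k=2n$, and take $\alpha=1/n$ with $n\ge2$. Then $\beta^{-k}\le16$, so $T_0$ is polynomial in $n$. Choose $T=\max\{T_0,n^{\lceil1/\gamma\rceil}\}$. $\square$

### 3.2 Concave costs when returns are expensive to hold

The next theorem shows that the polynomial case of [2] does not extend to concave costs, unless P=NP.

**Theorem 2** *For every fixed rational $\alpha\ge1$, ELSR with time invariant costs is NP-hard when $f^m$ is fixed-plus-linear and $f^r$ is concave and nondecreasing, with a set-up cost and two linear pieces.*

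*Proof.* Subset Sum with positive numbers is NP-hard even if the cardinality $\nu$ of the subset is prescribed [4]. Add a large integer $M$ to every number and $\nu M$ to the target, and put $K=2M$. This shows that ordinary Subset Sum is NP-hard for numbers $a_1,\dots,a_n$ with $K/2<a_i<K$. Let $A=\sum_ia_i$, and let $b\le A$ be the target. Put

$$H=4A,\qquad c=3\alpha+1,\qquad L=n(3K+3cH)+A+cb,$$

and, for positive arguments,

$$f^m(x)=K+Lx,\qquad f^r(y)=K+c\min\{y,2H\}.$$

There are $n$ blocks of four periods. Block $i$ has demands $(H,a_i,a_i,3H)$ and returns $(H,0,0,3H)$. The first period has $b$ additional returns, which we regard as the incoming return inventory of block 1. We claim that the optimal cost is at most $L(2A-b)+L$ if and only if some subset sums to $b$.

Take a plan within this bound, and let $z=p_T+q_T$. It manufactures $2A-b+z$ items, so $z\le1$, and its total inventory never exceeds $2A+1<H$. Number the periods of block $i$ from 1 to 4, with incoming inventories $p_0,q_0$. The inventory bound gives $0<y_1<2H$, $y_2,y_3<2H$ and $y_4>2H$. Moreover,

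$$y_1+y_2+y_3=p_0+H-p_3,\qquad p_1\ge p_2\ge p_3,\qquad \alpha p_4+q_4\ge p_3+q_3.$$

Let $u$ count the set-ups of the block other than those for $y_1$ and $y_4$. By the choice of $c$, the terms in $p_3$ cancel, and the cost of the block apart from the terms $Lx_t$ is at least

$$2K+3cH+cp_0+(Ku+q_1+q_2+2q_3).\tag{7}$$

Equality requires $y_2=y_3=0$.

The bracket in (7) is at least $K+a_i$. If nothing is produced in periods 2 and 3, it is at least $3a_i>K+a_i$. If $u\ge2$, it is at least $2K>K+a_i$. Otherwise the only additional set-up is in period 2, which gives $q_2\ge a_i$, or in period 3, which gives $q_1\ge a_i$. If equality holds throughout, the block manufactures either exactly $2a_i$ in period 2 or exactly $a_i$ in period 3.

Summing over the blocks, the plan costs at least $L(2A-b+z)+L$. Hence $z=0$ and equality holds in every block. If $S$ is the set of blocks that manufacture in period 3, then $2A-\sum_{i\in S}a_i=2A-b$, as required.

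Conversely, let $\sum_{i\in S}a_i=b$. Manufacture as just described. In period 1 of each block, remanufacture just enough to last until its manufacturing period, and in period 4 remanufacture all returns. The total stock entering block $i$ is $\sum_{j\in S,\,j\ge i}a_j$, so this is feasible. Every block after the first has $p_0=0$, and the cost bounds above are all tight. $\square$

## 4 Dynamic program for the standard case: Return inventory cost is positive and lower than serviceable inventory cost

Throughout this section, $0<\alpha<1$.

### 4.1 Characterization of an optimal solution

We call $t$ a manufacturing period if $x_t>0$, and a remanufacturing period if $y_t>0$.

**Definition 1** Two successive remanufacturing periods $u<v$ are *linked* if $p_t>0$ for all $t\in[u,v)$, or $q_t>0$ for all $t\in[u,v)$. A *chain* is a maximal sequence of successive remanufacturing periods in which each is linked to the next.

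Suppose that $u$ and $v$ are not linked, say $p_t=q_{t'}=0$ with $t,t'\in[u,v)$. Then no positive arc joins $\{\rho_1,\dots,\rho_t,\sigma_1,\dots,\sigma_{t'}\}$ to any other node except the root. Consequently, remanufacturing arcs that are connected by positive arcs avoiding the root belong to one chain.

**Lemma 2** *In an optimal plan, let $r<r'$ belong to one chain, and let $s\le s'$ be manufacturing periods in $[r,r']$. Then $s'-s\le\beta(r'-r)$.*

*Proof.* For each pair $u<v$ of successive remanufacturing periods in $[r,r']$, make one of two changes.

- If the pair is linked by return inventory, add $\epsilon$ to $y_u$, and subtract $\epsilon$ from $y_v$ and from $p_u,\dots,p_{v-1}$.
- Otherwise, subtract $\epsilon$ from $q_u,\dots,q_{v-1}$.

Either change preserves the balance at the return nodes and the total amount remanufactured. It creates a surplus $\epsilon$ at $\sigma_u$ and a deficit $\epsilon$ at $\sigma_v$, and saves at least $\epsilon\alpha(v-u)$ in holding costs. After all these changes, only the surplus at $\sigma_r$ and the deficit at $\sigma_{r'}$ remain. We call this operation an *$\epsilon$-shift* on $[r,r']$.

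Carry the surplus as serviceable inventory from $r$ to $s$, and subtract $\epsilon$ from $x_s$. Cover the deficit by adding $\epsilon$ to $x_{s'}$ and carrying it to $r'$. Only positive variables have been decreased, so the plan is feasible for small $\epsilon>0$. There is no new set-up, and unit production costs are unchanged. Optimality gives

$$0\le(s-r)+(r'-s')-\alpha(r'-r)=\beta(r'-r)-(s'-s).\qquad\square$$

Each time we remove an alternation from both ends of a chain, its span therefore shrinks by a factor of at most $\beta$.

**Lemma 3** *In an optimal plan, let $r_0<s_1<r_1<\dots<s_m<r_m$, where $m\ge1$, the $r_i$ belong to one chain and the $s_i$ are manufacturing periods. Then $m\le2\Lambda(r_m-r_0)+2$.*

*Proof.* Whenever $2i+2\le m$, Lemma 2 gives

$$r_{m-i-1}-r_{i+1}<s_{m-i}-s_{i+1}\le\beta(r_{m-i}-r_i).$$

For $i=\lfloor(m-1)/2\rfloor$ we obtain $1\le r_{m-i}-r_i\le\beta^i(r_m-r_0)$. Hence $i\le\Lambda(r_m-r_0)$, and $m\le2i+2$. $\square$

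We now use this to restrict the inventory levels. An *interval sum* is a number $\mathcal D_{a,b}$ or $\mathcal R_{a,b}$ with $1\le a\le b\le T$.

**Lemma 4** *In an extreme optimal plan, every variable is a sum, with signs $\pm$, of at most $2\Lambda(T)+5$ interval sums.*

*Proof.* Let $e$ be a positive arc. Deleting $e$ from the forest of positive arcs splits one tree in two. Let $\mathcal C$ be a part that does not contain the root, and let

$$P=\{t:\rho_t\in\mathcal C\},\qquad Q=\{t:\sigma_t\in\mathcal C\}.$$

The only positive arc with exactly one end in $\mathcal C$ is $e$. Its flow is therefore

$$\Big|\sum_{t\in P}R_t-\sum_{t\in Q}D_t\Big|.\tag{8}$$

A *gap* of $Q$ is an interval $[a,b]$ disjoint from $Q$ with $a-1,b+1\in Q$. Its nodes are $\sigma_a,\dots,\sigma_b$. Gaps of $P$ and their nodes are defined in the same way. At most one gap of $P$ or $Q$ has an end of $e$ among its nodes. We call the other gaps *ordinary*.

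Let $[a,b]$ be an ordinary gap of $Q$. The path in $\mathcal C$ from $\sigma_{a-1}$ to $\sigma_{b+1}$ visits every period of the gap, so $\rho_a,\dots,\rho_b\in\mathcal C$. The arcs $q_{a-1}$, $q_b$ and $y_a,\dots,y_b$ each have exactly one end in $\mathcal C$ and differ from $e$, so they carry no flow. Thus $\mathcal D_{a,b}=x_a+\dots+x_b$. The same argument for an ordinary gap $[a,b]$ of $P$ gives $\mathcal R_{a,b}=0$.

Let $m$ be the number of ordinary gaps of $Q$ with positive demand. We can write (8) with at most $m+3$ interval sums: one for the span of $P$, one for the span of $Q$, one for the gap that is not ordinary, and one for each of these $m$ gaps.

Suppose $m\ge1$. Each of the $m$ gaps contains a manufacturing period; let $s_i$ be the first one in the $i$-th gap. Since $Q$ has a gap, every maximal interval of $Q$ is attached to the rest of $\mathcal C$ by a remanufacturing arc of $\mathcal C$. We can therefore choose remanufacturing periods with

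$$r_0<s_1<r_1<\dots<s_m<r_m,$$

where $r_0$ precedes the first gap and $r_i$ follows the $i$-th gap. They belong to one chain, by the observation after Definition 1. Lemma 3 gives $m\le2\Lambda(T)+2$. $\square$

### 4.2 Dynamic programming algorithm

Let $V$ consist of zero and all positive numbers that are signed sums of at most $2\Lambda(T)+5$ interval sums. Then

$$|V|\le\big(2T(T+1)+1\big)^{2\Lambda(T)+5}.$$

For $p,q\in V$, let $F_t(p,q)$ be the least cost of periods $t,\dots,T$ when the incoming inventories are $p$ and $q$ and all later inventories lie in $V$. We have $F_{T+1}\equiv0$ and

$$F_t(p,q)=\min_{p',q'\in V}\big\{f^m(x)+f^r(y)+\alpha p'+q'+F_{t+1}(p',q')\big\},\tag{9}$$

where $y=p+R_t-p'$ and $x=D_t+q'-q-y$, and only pairs with $x,y\ge0$ are allowed.

**Theorem 3** *ELSR with time invariant fixed-plus-linear costs and $0<\alpha<1$ can be solved exactly in time $T^{O(1+\Lambda(T))}$. The constant in the exponent is absolute.*

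*Proof.* Every sequence of transitions in (9) starting from $(0,0)$ is a feasible plan. By Lemma 4, some optimal plan is such a sequence. Hence $F_1(0,0)$ is the optimal cost, and backtracking recovers a plan. There are at most $T|V|^4$ transitions. $\square$

**Corollary 2** *For fixed $\gamma>0$, ELSR is polynomial on instances with $1-T^{-\gamma}\le\alpha<1$. For each fixed rational $\alpha\in(0,1)$, it is solvable in time $T^{O(\log T)}$ and, under ETH, is neither polynomial nor NP-hard.*

*Proof.* In the first case $\Lambda(T)\le1/\gamma$, and in the second $\Lambda(T)=O(\log T)$. Theorem 1 excludes a polynomial algorithm. NP-hardness would give an $n^{O(\log n)}$ algorithm for 3-SAT, contrary to ETH. $\square$

### 4.3 Integer quantities and moderate set-up costs

When the instances of Theorem 1 are scaled to integer quantities, their set-up costs become very large. The next result shows that this is necessary. Let $B=2+(K^m+K^r)/h^r$.

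**Theorem 4** *If $0<\alpha<1$ and all demands and returns are integers, ELSR can be solved in time $T^{O(1)}B^{O(1+\Lambda(B))}$, with absolute constants in the exponents. In particular, it is polynomial for every fixed cost vector with $0<h^r<h^m$, however large the integer demands and returns are.*

*Proof.* Take an extreme optimal plan, which is integral. Use the notation of the proof of Lemma 4, with $m\ge1$. Let $u<s_1<v$ be the successive remanufacturing periods surrounding the gap that contains $s_1$. They belong to the chain of $r_0,\dots,r_m$. The serviceable inventory entering the gap is zero, so they are linked by return inventory.

Add one to $y_{s_1}$, and subtract one from $x_{s_1}$, from $y_v$ and from $p_{s_1},\dots,p_{v-1}$. Perform a $1$-shift on $[v,r_m]$, doing nothing if $v=r_m$, and add one to $x_{r_m}$. All balances hold. Only positive variables decrease, and each decreases by at most one, so the plan is feasible. We have saved at least $h^r(r_m-s_1)$ and added at most $K^m+K^r$ in set-up costs. Hence $r_m-s_1\le B-2$.

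If $m\ge2$, apply Lemma 3 to $r_1,\dots,r_m$. In all cases we obtain $m\le2\Lambda(B)+3$. The $i$-th gap has no demand before $s_i$, so its demand is an interval sum over a subinterval of $[s_1,r_m]$.

We may therefore restrict $V$ to signed sums of at most three arbitrary interval sums and at most $2\Lambda(B)+3$ interval sums from one window of at most $B$ periods. There are $T^{O(1)}B^{O(1+\Lambda(B))}$ such sums, and we apply (9). $\square$

## 5 An approximation scheme

Time invariant costs also allow an FPTAS, even in the NP-hard range. We trim the states of a dynamic program, which is a standard technique [17]. The difficulty is that two inventories must stay exactly feasible. We handle it by keeping two representatives of each class of states.

**Theorem 5** *ELSR with time invariant fixed-plus-linear costs and $0\le\alpha<1$, where $\alpha$ is part of the input, has an FPTAS.*

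*Proof.* Scale quantities and costs to integers, dropping the normalization $h^m=1$, and consider integer plans. Let $0<\varepsilon\le1$. By trying powers of two, we may assume that we know a number $\Phi\ge1$ with $\mathrm{OPT}\le\Phi\le\max\{1,2\,\mathrm{OPT}\}$. Put

$$\eta=\frac{\varepsilon\Phi}{24T^2},\qquad a=\max\{l^m,h^r\},\qquad h=h^m-h^r>0.$$

A partial plan *at $t$* is a feasible plan for periods $1,\dots,t-1$. Let $X$ and $Y$ be its total amounts manufactured and remanufactured, let $Z=X+Y$, and let $c$ be its total set-up and holding cost. The holding cost of its last period is

$$h^r(X+\mathcal R_{1,t-1}-\mathcal D_{1,t-1})+h(Z-\mathcal D_{1,t-1}),\tag{10}$$

and both terms are nonnegative. We consider only partial plans with $c,l^mX,l^rY\le2\Phi$. The *signature* of such a plan is

$$\big(\lfloor c/\eta\rfloor,\ \lfloor aX/\eta\rfloor,\ \lfloor l^rY/\eta\rfloor,\ \lfloor hZ/\eta\rfloor\big).$$

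For fixed $t$, these bounds and (10) confine each of $c,aX,l^rY,hZ$ to a known interval of length $2\Phi$. So there are $O((T^2/\varepsilon)^4)$ signatures.

**Algorithm.** Store the empty plan at $t=1$. A *candidate* at $t'$ extends a stored plan at some $t<t'$ by integer lots $x_t,y_t$, with no production in $(t,t')$. For $t'=2,\dots,T+1$ and each signature, store a candidate with maximum $X$ and a candidate with maximum $Z$. Return the cheapest stored plan at $T+1$.

Once the stored predecessor, the set-ups of period $t$ and the signature are fixed, each maximization is an integer linear program in two variables. It is solvable in polynomial time [9]. The algorithm is thus polynomial in the input length and $1/\varepsilon$.

**Analysis.** Fix an optimal integer plan, with lots $x_t^*,y_t^*$. Let $1=t_1<\dots<t_{n+1}=T+1$ consist of period 1, its production periods, and $T+1$. For a partial plan, let $\Delta$ denote the difference from the optimal plan truncated at the same period. We claim that at each $t_i$ some candidate, or the empty plan if $i=1$, satisfies

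$$\Delta X\ge0,\quad\Delta Z\ge0,\quad\max\{a\Delta X,\,l^r\Delta Y,\,h\Delta Z\}\le2(i-1)\eta,\quad\Delta c\le5T(t_i-1)\eta.\tag{11}$$

This holds for $i=1$. Suppose it holds at $t=t_i$. Replacing the candidate by a stored plan with the same signature changes each of $c,aX,l^rY,hZ$ by less than $\eta$. We choose the replacement and its extension as follows.

*Case 1: $y_t^*>0$.* Take the stored plan with maximum $X$, so that $\Delta X\ge0$. Manufacture $x_t^*$ and remanufacture $y=\max\{0,y_t^*-\Delta Z\}$. Then $\Delta X$ is unchanged, and $\Delta Z$ becomes $\max\{0,\Delta Z-y_t^*\}$. If $y=0$, then $\Delta Y$ decreases. If $y>0$, the new value of $\Delta Y$ is $-\Delta X\le0$, so enough returns are available.

*Case 2: $y_t^*=0$.* Take the stored plan with maximum $Z$ if $a\ge h$, and the one with maximum $X$ otherwise. Let $d=\max\{0,-\Delta X,-\Delta Z\}$. In the first situation $\Delta Z\ge0$ and $a\Delta X>-\eta$. In the second, $\Delta X\ge0$ and $h\Delta Z>-\eta$. Either way, $d\max\{a,h\}\le\eta$. Manufacture $x_t^*+d$. If $x_t^*=0$, then $t=1$ and $d=0$.

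In both cases the extension uses only set-ups of the optimal plan and has $\Delta X,\Delta Z\ge0$. It therefore meets all demand before $t_{i+1}$. The bound on the maximum in (11) grows by at most $2\eta$. By (10), each added period contributes at most $4T\eta$ to $\Delta c$, and the replacement contributes at most $\eta$. So (11) holds at $t_{i+1}$. It also implies $c,l^mX,l^rY\le2\Phi$, so the extension is a candidate.

At $T+1$, a stored plan with the signature of this candidate costs at most

$$\mathrm{OPT}+(5T^2+4T+3)\eta\le\mathrm{OPT}+\varepsilon\Phi/2.$$

If $\mathrm{OPT}\ge1$, this is at most $(1+\varepsilon)\mathrm{OPT}$. If $\mathrm{OPT}=0$, the cost is an integer below one and hence zero. $\square$

## 6 Conclusion and open problems

For time invariant fixed-plus-linear costs and any fixed holding cost ratio strictly between zero and one, ELSR can be solved in time $T^{O(\log T)}$. Under ETH, both the growth of this exponent and its dependence on the ratio are optimal up to a constant factor. Theorems 5 and 2 answer the questions of [2] on an FPTAS for time invariant costs and on concave costs.

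We have not optimized the constants, and the recursion (9) is not practical as it stands. Lemma 2, however, holds for every optimal plan, and it may be useful for pruning the subproblems of [8] or for strengthening integer programming formulations. The best constant in the exponent remains open. So does the question of whether a similar bound on alternations holds when returns come in several quality grades, each with its own set-up.
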